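# Dimension-free quantum algorithms for SOCP and an exponential speedup for programs with few cones

Claude

*Autonomous unpublished manuscript*

## Abstract

We give quantum algorithms for second-order cone programs (SOCPs) whose query complexity depends neither on the number of variables nor on the number of rows of the constraint matrix. Suppose the variables lie in $r$ cones, the constraints are grouped into $m$ cones, and the data are block-encoded. Let $\gamma$ be the usual scale-invariant inverse precision. With $\tilde O(\sqrt{r+m}\,\gamma^4+\gamma^8)$ queries we compute the optimal value, together with circuits that prepare near-optimal primal and dual solutions. A second algorithm computes the value with $\mathrm{poly}(r+m)\,\tilde O(\gamma)$ queries. No assumption on rank, conditioning or strict feasibility is made. The first bound is optimal in the number of cones and the second in the precision, up to logarithms. It follows that SOCP with polynomially many cones of exponential size $n$ is BQP-complete at inverse-polynomial precision. On sparse instances, $\tilde O(\log n)$ quantum queries can replace $n^{0.99}$ classical queries in the sample-and-query model.

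## 1 Introduction

**Motivation.** General-purpose quantum solvers for conic programs have a cost polynomial in the size of the program. Franco Garrido, Dalzell and McArdle [FDM25] showed that second-order cones escape part of this cost. Their multiplicative weights (MW) algorithm makes $\tilde O(\sqrt r\gamma^5+\sqrt m\gamma^4)$ queries for $r$ cones and $m$ scalar inequalities, whatever the sizes of the cones. They left open whether programs with few large cones admit a more than quadratic speedup.

Their bound is still polynomial in the number of rows, and a typical program with few cones has many rows. A single constraint $\|Bx-d\|\le t$ contributes one row for each row of $B$. Constraints of this kind arise in intersections of ellipsoids, robust least squares, and portfolios with several risk limits [LVBL98]. We show that each such constraint can be charged as one object.

**Our results.** We study the standard form

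$$\text{maximize } c^\top x\quad\text{subject to}\quad b-Ax\in\mathcal L^m,\quad x\in\mathcal L^r ,$$

where $\mathcal L\subset\mathbb R^n$ is the second-order cone and each block of $A$ is given by a block-encoding. The setting of [FDM25] is the case where every constraint cone has size one. As there, $\gamma=R\tilde R/\epsilon$, where $R,\tilde R$ bound the primal and dual solutions and $\epsilon$ is the additive error.

- With $\tilde O(\sqrt{r+m}\,\gamma^4+\gamma^8)$ queries we find the optimal value and circuits for near-optimal solutions. Each run of these circuits costs $\tilde O(\gamma)$ queries (Theorem 2).
- The value alone can be found with $\mathrm{poly}(r+m)\,\tilde O(\gamma)$ queries (Theorem 3). For a fixed number of cones the complexity is therefore $\tilde\Theta(\gamma)$, the same as for estimating one amplitude.
- The problem is BQP-complete, and the speedup over classical sample-and-query algorithms is exponential already for $r=m=1$ (Theorem 4).

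The obstacle is nonlinearity. If an iterate is held as a quantum state, a nonlinear step consumes several copies of it, so the cost grows exponentially with the number of steps [RSW+19]. Reading the iterate out instead costs $\mathrm{poly}(n)$. Three ideas avoid both costs.

First, projection onto a second-order cone is nonlinear only through two scalars. Once these are estimated and stored classically, the projection becomes an affine contraction. The whole history of an operator-splitting method is then one linear system, with condition number proportional to the number of steps.

Second, MW reduces a program with many cones to $\tilde O(\gamma)$ programs with $O(\gamma^2)$ sampled cones. Each small program is solved from scratch, so quantum circuits from different rounds are never nested.

Third, for the value alone we search over $O(r+m)$ scalars. At each trial point we need a quadratic form $a^\top H^{-1}a$, which phase estimation gives to exactly the accuracy that the search requires.

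**Significance and commentary on LP, SOCP and SDP.** Unstructured search embeds in any symmetric cone of rank $\rho$ through a Jordan frame. So $\Omega(\sqrt\rho)$ queries are needed even at constant precision, as is known for LP and SDP [BS17]. Every irreducible symmetric cone other than a second-order cone has dimension at most $3\rho^2$. Among symmetric cones, second-order cones are thus the only ones for which a dimension-free solver could exist, and we show that one does. In contrast, the speedup in the dimensions for generic sparse SDPs was recently shown to be only quadratic [BDGV26].

The results have limits. The speedup requires efficient block-encodings and a small $\gamma$, and each sign constraint counts as one cone. Solutions are returned as circuits. We do not attain both optimal exponents in a single algorithm. Our hard instances are linear systems in the style of [HHL09]; the new content of the completeness theorem is that every SOCP with few cones lies in BQP.

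**Comparison to current methods for SOCP.** Quantum interior-point methods [KPS21, AHM+26] use tomography at each step. The latest one costs $\tilde O(\sqrt r(N\kappa^2+N^2))$ for $N$ variables and a constraint matrix of condition number $\kappa$. It has much better precision dependence than ours and returns explicit vectors. MW solvers [vAG19, BGJ+23, FDM25] pay at least the square root of the number of rows. Cost polylogarithmic in both dimensions is known for problems that reduce to a linear system, such as least squares. To our knowledge it was not known for general SOCPs.

We use several existing tools:

- Peaceman–Rachford splitting [LM79], a close relative of which underlies classical conic solvers [OCPB16];
- history states [HHL09, Ber14] and the kernel formulation of linear systems [Dal24];
- the sample, solve and reweight pattern of [Cla95, Ass24], and generalization by stability [BE02];
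- drawing many samples at once, as in [Ham22, BGJ+23];
- the pyramid construction for zeroth-order optimization [NY83].

**Structure.** Section 2 fixes the problem and the access model. Section 3 gives the MW algorithm and Section 4 its quantum implementation. Section 5 treats the optimal value, and Section 6 proves the lower bounds. Appendix A collects the tools.

## 2 Background

### 2.1 Second-order cones

Write $v=(v_0,\vec v)\in\mathbb R\times\mathbb R^{n-1}$ and $\mathcal L=\{v:\|\vec v\|\le v_0\}$. By padding the data with zeros, we give all cones a common size $n\ge2$. Let $e_0$ denote the first standard basis vector. The larger Jordan eigenvalue of $v$ is

$$\lambda(v)=v_0+\|\vec v\|=\max\{u^\top v:\ u\in\mathcal L,\ u_0=1\}.$$

It is subadditive, positively homogeneous and $\sqrt2$-Lipschitz. For a vector $x$ with blocks $x^{(k)}\in\mathbb R^n$, put

$$\mathrm{wt}(x)=\sum_kx^{(k)}_0,\qquad \|x\|_*=\sum_k\|x^{(k)}\| .$$

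The weight is half the Jordan trace. If $x\in\mathcal L^r$, then $\|x\|_*\le\sqrt2\,\mathrm{wt}(x)$.

### 2.2 Second-order cone programs

**Definition 1 (SOCP).** Let $A$ have blocks $A^{(j,k)}\in\mathbb R^{n\times n}$ for $j\in[m]$, $k\in[r]$. The primal and dual programs are

$$\max\{c^\top x:\ x\in\mathcal L^r,\ b-Ax\in\mathcal L^m\},\qquad \min\{b^\top y:\ y\in\mathcal L^m,\ A^\top y-c\in\mathcal L^r\}.$$

We assume that both have value OPT, attained at points $x^*,y^*$ with $\mathrm{wt}(x^*)\le R$ and $\mathrm{wt}(y^*)\le\tilde R$. The data are normalized so that $\|A^{(j,k)}\|\le1$, $\|b^{(j)}\|\le R$ and $\|c^{(k)}\|\le\tilde R$. We set $\gamma=R\tilde R/\epsilon$ and assume $\gamma\ge 2$.

A point $x\in\mathcal L^r$ is *$\epsilon$-optimal* if $c^\top x\ge\mathrm{OPT}-\epsilon$ and $\lambda((Ax-b)^{(j)})\le\epsilon/\tilde R$ for all $j$. The definition for the dual is symmetric.

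A system of equations $Bx=d$ is the single constraint $(0,d-Bx)\in\mathcal L$. Likewise, a vector of free variables occupies a single cone.

### 2.3 Access model

The oracle $O_A=\sum_{j,k}|j,k\rangle\langle j,k|\otimes U_{jk}$ applies a block-encoding $U_{jk}$ of $A^{(j,k)}$ with normalization 1. Oracles $O_b$ and $O_c$ do the same for the column vectors $b^{(j)}/R$ and $c^{(k)}/\tilde R$. Inverse and controlled queries are allowed.

For a constraint cone of size one, $U_{jk}$ is the inverse of the row-preparation oracle of [FDM25]. That oracle also suffices for a block with at most $s$ nonzero entries per column, at known positions. Composing it with a uniform superposition over those positions gives a block-encoding with normalization $\sqrt s$.

An *encoding* of a matrix or vector means a block-encoding with known normalization $O(1)$. Its *cost* is the number of queries it makes. The notation $\tilde O$ hides factors polylogarithmic in $r$, $m$ and the inverse precision. It hides no dependence on $n$.

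For a list $\mathbf k=(k_1,\dots,k_K)$ of cone indices and $\xi=(\xi_1,\dots,\xi_K)\in(\mathbb R^n)^K$, define $E_{\mathbf k}\xi$ by

$$(E_{\mathbf k}\xi)^{(k)}=K^{-1/2}\sum_{a:\,k_a=k}\xi_a .$$

By Cauchy–Schwarz, $\|E_{\mathbf k}\xi\|_*\le\|\xi\|$.

**Definition 2 (Solution circuit).** A solution circuit for $x$ with error $\delta$ is a classical list $\mathbf k$ together with an encoding of a vector $\xi$ such that $\|x-E_{\mathbf k}\xi\|_*\le\delta$.

Given such a circuit, we can encode

$$(AE_{\mathbf k}\xi)^{(j)}=K^{-1/2}\sum_aA^{(j,k_a)}\xi_a \tag{2.1}$$

controlled on $j$: apply $O_A$ with indices $(j,k_a)$ and project the register $a$ onto the uniform superposition. Other block-encoded linear images of $x$ are accessible in the same way. The same construction shows that $E_{\mathbf j}^\top AE_{\mathbf k}$ has a block-encoding with normalization 1 and cost 1, for any two lists $\mathbf j,\mathbf k$.

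### 2.4 Reduction to a game

Let $X=\{x\in\mathcal L^r:\mathrm{wt}(x)=1\}$ and $Y=\{y\in\mathcal L^m:\mathrm{wt}(y)=1\}$. The *game* with matrix $A$ has value $\mathrm{val}=\min_{x\in X}\max_{y\in Y}y^\top Ax$. Define

$$g_j(x)=\lambda\big((Ax)^{(j)}\big),\qquad g'_k(y)=\lambda\big(-(A^\top y)^{(k)}\big),\qquad \mathrm{gap}(x,y)=\max_jg_j(x)+\max_kg'_k(y).$$

On $X\times Y$ this is the duality gap, so it is nonnegative there. For $x\in\mathcal L^r$ we have $|g_j(x)|\le2\,\mathrm{wt}(x)$, and similarly for $g'_k$.

**Lemma 1.** An SOCP reduces to a game with $r+1$ and $m+1$ cones, whose oracle costs $O(1)$ queries and whose value is $-\mathrm{OPT}/(8R\tilde R)$. Any strategy pair with gap at most $1/(8\gamma)$ yields $\epsilon$-optimal primal and dual points.

*Proof.* Add one cone on each side with zero data, and set

$$\hat A^{(j,k)}=\frac12A^{(j,k)}-\frac{b^{(j)}e_0^\top}{4R}-\frac{e_0c^{(k)\top}}{4\tilde R}.$$

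A linear combination of unitaries block-encodes this with normalization 1. Given strategies $\hat x,\hat y$, delete the added cones and scale by $2R$ and $2\tilde R$ to get $x,y$. These range over all cone points of weight at most $2R$ and $2\tilde R$. Moreover,

$$\hat y^\top\hat A\hat x=-\frac{\Lambda(x,y)}{8R\tilde R},\qquad \Lambda(x,y)=c^\top x+y^\top(b-Ax).$$

Since $(x^*,y^*)$ is a saddle point of $\Lambda$, the formula for the value follows.

Let $v=\max\{0,\max_j\lambda((Ax-b)^{(j)})\}$. A gap of at most $1/(8\gamma)$ gives $c^\top x-2\tilde Rv\ge\mathrm{OPT}-\epsilon$. We also have $c^\top x-\tilde Rv\le\Lambda(x,y^*)\le\mathrm{OPT}$. Hence $v\le\epsilon/\tilde R$ and $c^\top x\ge\mathrm{OPT}-\epsilon$. The dual is symmetric. ∎

From now on we solve games to precision $\theta=\Theta(1/\gamma)$.

## 3 Multiplicative weights approach with sampled cones

### 3.1 The restricted game

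Call a set *simple* if it is a truncated cone $\{v\in\mathcal L:v_0\le\kappa\}$, or a segment $\{se_0:s\in I\}$ with $I$ a compact interval. Let $C$ be a product of simple sets, $S$ a skew-symmetric matrix, and $\tau>0$. The *equilibrium* of $(S,C,\tau)$ is the point $u\in C$ such that

$$\langle(S+\tau I)u,\ \bar u-u\rangle\ge0\quad\text{for all }\bar u\in C. \tag{3.1}$$

It exists and is unique because $S+\tau I$ is strongly monotone.

Fix lists $\mathbf j,\mathbf k$ of length $K$. The minimizing player controls $u_1=(\xi,s,\omega)$ and the maximizing player controls $u_2=(\eta,s',\omega')$. The blocks $\xi_a,\eta_a$ lie in $\mathcal L$ and have scalar part at most $16/\sqrt K$. The scalars satisfy $s,s'\in[-3,3]$ and $\omega=\omega'=1$. With $x=E_{\mathbf k}\xi$ and $y=E_{\mathbf j}\eta$, the payoff is

$$\Phi(u_1,u_2)=y^\top Ax+s\,(\omega'-\mathrm{wt}(y))-s'(\omega-\mathrm{wt}(x))=:u_2^\top Mu_1 .$$

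The domain $C$ is a product of $2K+4$ simple sets and has radius $O(1)$. The matrix $S=\begin{pmatrix}0&M^\top\\-M&0\end{pmatrix}$ has an encoding of cost $O(1)$. We call the equilibrium of $(S,C,\tau)$ the *restricted equilibrium* for $\mathbf j,\mathbf k$. Put

$$\mathrm{pen}(x,y)=|1-\mathrm{wt}(x)|+|1-\mathrm{wt}(y)|.$$

**Lemma 2.** The restricted equilibrium satisfies

$$s+s'+\frac{16}K\sum_a\big(g_{j_a}(x)-s\big)_++\frac{16}K\sum_a\big(g'_{k_a}(y)-s'\big)_++3\,\mathrm{pen}(x,y)\le O(\tau).$$

*Proof.* By (3.1), every $\bar u\in C$ satisfies

$$\Phi(u_1,\bar u_2)-\Phi(\bar u_1,u_2)=\langle Su,u-\bar u\rangle\le\tau\langle u,\bar u-u\rangle=O(\tau).$$

Maximize over $\bar u$, one block at a time. The block $\bar\eta_a$ contributes $\frac{16}K(g_{j_a}(x)-s)_+$, the scalar $\bar s'$ contributes $3|1-\mathrm{wt}(x)|$, and $\bar\omega'$ contributes $s$. The other player's blocks give the remaining terms. ∎

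### 3.2 Main algorithm

Call a distribution $\tilde q$ *adequate* for scores $(z_j)$ if $\tilde q_j\ge\frac18e^{z_j}/\sum_ie^{z_i}$ for every $j$. Let $c_0$ be a small absolute constant.

> **Algorithm 1.** Set $\tau=c_0\theta$, $K=\lceil\tau^{-2}\rceil$, $T=\lceil\tau^{-1}\log(2rm)\rceil$ and $\beta=1/35$. For $t=1,\dots,T$:
>
> 1. Draw $\mathbf j$ as $K$ independent samples from a distribution adequate for the scores $\beta g_j(\sum_{i<t}x^i)$. Independently, draw $\mathbf k$ in the same way for the scores $\beta g'_k(\sum_{i<t}y^i)$.
> 2. Let $x^t=E_{\mathbf k}\xi$ and $y^t=E_{\mathbf j}\eta$ be given by the restricted equilibrium.
>
> Return $\bar x=\frac1T\sum_tx^t$ and $\bar y=\frac1T\sum_ty^t$.

The step size is constant, and the Gibbs weights are needed only up to a constant factor.

### 3.3 Convergence of the main algorithm

We first show that the restricted equilibrium does nearly as well on a fresh cone as on the sampled ones.

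**Lemma 3.** Fix $\mathbf j$, and let $\mathbf k$ consist of independent samples from a distribution $\tilde p$. Then

$$\mathbb E\sum_k\tilde p_k\big(g'_k(y)-s'\big)_+\le\mathbb E\,\frac1K\sum_a\big(g'_{k_a}(y)-s'\big)_++O\Big(\frac1{\tau K}\Big).$$

The same holds with the players exchanged.

*Proof.* Change the entry $k_a$, and let $\hat S,\hat u$ be the new matrix and equilibrium. Let $P$ be the projector that erases the block $\xi_a$, and put $\Delta=P(\hat u-u)$. Since $C$ is a product, $u+\Delta$ and $\hat u-\Delta$ lie in $C$. Using them in the two instances of (3.1) and adding gives

$$\tau\|\Delta\|^2\le\langle Su-\hat S\hat u,\Delta\rangle .$$

The matrix $PSP=P\hat SP$ is skew-symmetric, so it contributes nothing to the right side. What remains is $\langle S(I-P)u-\hat S(I-P)\hat u,\Delta\rangle$. The block columns $S(I-P)$ and $\hat S(I-P)$ have norm $O(K^{-1/2})$, and so do the blocks $\xi_a$ and $\hat\xi_a$. Hence $\|\Delta\|=O(1/(\tau K))$.

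For each $k$, the function $(g'_k(E_{\mathbf j}\eta)-s')_+$ is $O(1)$-Lipschitz in $(\eta,s')$. It therefore changes by $O(1/(\tau K))$ when $k_a$ is changed. Now draw a fresh $k\sim\tilde p$ and exchange it with $k_a$, which preserves the joint distribution. Averaging over $a$ proves the claim. ∎

**Theorem 1 (Correctness of the main algorithm).** With probability at least $0.9$, we have $\bar x=\mathrm{wt}(\bar x)\,x^\circ$ and $\bar y=\mathrm{wt}(\bar y)\,y^\circ$ for some $(x^\circ,y^\circ)\in X\times Y$ with

$$\mathrm{gap}(x^\circ,y^\circ)+\mathrm{pen}(\bar x,\bar y)\le\theta .$$

*Proof.* Consider the potential

$$\Psi_t=\log\sum_je^{\beta g_j(\sum_{i\le t}x^i)}+\log\sum_ke^{\beta g'_k(\sum_{i\le t}y^i)},\qquad \Psi_0=\log(rm).$$

Let $q$ be the exact Gibbs distribution over $j$ in round $t$, and let $\tilde q\ge q/8$ be the distribution used. Since $\mathrm{wt}(x^t)\le16$, we have $\beta(g_j(x^t)-s)\le1$. Use the subadditivity of $g_j$ and the bound $e^z\le1+2z$ on $[0,1]$. The first term of the potential then increases by at most

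$$\log\sum_jq_je^{\beta g_j(x^t)}\le\beta s+2\beta\sum_jq_j\big(g_j(x^t)-s\big)_+\le\beta\Big(s+16\sum_j\tilde q_j\big(g_j(x^t)-s\big)_+\Big).$$

The second term is bounded in the same way. Conditionally on the earlier rounds, Lemmas 2 and 3 give

$$\mathbb E\big[(\Psi_t-\Psi_{t-1})/\beta+3\,\mathrm{pen}(x^t,y^t)\big]\le O\big(\tau+1/(\tau K)\big)=O(\tau).$$

Sum over $t$ and divide by $T$. Since $\Psi_T\ge\beta T\,\mathrm{gap}(\bar x,\bar y)$ and pen is convex,

$$\mathbb E\big[\mathrm{gap}(\bar x,\bar y)+3\,\mathrm{pen}(\bar x,\bar y)\big]\le\frac{\log(rm)}{\beta T}+O(\tau)\le\frac\theta{10}.$$

Write $\bar x=\mathrm{wt}(\bar x)x^\circ$ with $x^\circ\in X$, choosing $x^\circ$ arbitrarily if $\bar x=0$. Then $|g_j(\bar x)-g_j(x^\circ)|\le2|1-\mathrm{wt}(\bar x)|$, and likewise for $\bar y$. So the nonnegative quantity $\mathrm{gap}(x^\circ,y^\circ)+\mathrm{pen}(\bar x,\bar y)$ has expectation at most $\theta/10$. Markov's inequality finishes the proof. ∎

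## 4 Quantum implementation of the main algorithm

**Theorem 2.** Given an SOCP as in Definition 1, a quantum algorithm making

$$\tilde O\big(\sqrt{r+m}\,\gamma^4+\gamma^8\big)$$

queries outputs the following with probability at least $2/3$:

- an estimate of OPT to within $\epsilon$;
- solution circuits for $x/R$ and $y/\tilde R$, with error $1/\gamma$ and cost $\tilde O(\gamma)$, where $x$ and $y$ are $\epsilon$-optimal.

The number of other gates exceeds the query bound by a factor $\mathrm{poly}(\gamma,\log(rm),w)$, where $w$ is the number of qubits on which the oracles act.

We implement the two steps of Algorithm 1 and then combine them. The primitives (T1)–(T5) and Lemma 8 are stated in Appendix A.

### 4.1 Quantum implementation of the restricted equilibrium

**Proposition 1.** Let $C$ be a product of $d$ simple sets, contained in a ball of radius $O(1)$ about the origin. Let $S$ be skew-symmetric with an encoding of cost $O(1)$, and let $\tau,\delta\in(0,1/2]$. With $\tilde O(d^{3/2}\tau^{-3}\delta^{-1})$ queries, one can find the classical description of an encoding of a vector within $\delta$ of the equilibrium $u$. This encoding has cost $\tilde O(1/\tau)$.

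The *profile* of $v=(v_1,\dots,v_d)$ is the list of $2d$ numbers $(v_{a,0},\|\vec v_a\|)$. The Euclidean projection onto a simple set has the form $v\mapsto(\varphi,\chi\vec v)$, where $\varphi$ and $\chi\in[0,1]$ depend only on $v_0$ and $\|\vec v\|$. For a truncated cone, $\varphi$ is $\max\{v_0,(v_0+\|\vec v\|)/2\}$ clipped to $[0,\kappa]$, and $\chi=\min\{1,\varphi/\|\vec v\|\}$. For a segment, $\varphi$ is $v_0$ clipped to $I$, and $\chi=0$.

Each profile thus determines a diagonal matrix $0\preceq D\preceq I$ and a vector $f\in C$, supported on the scalar parts, such that $\Pi_Cv=Dv+f$ for every $v$ with that profile.

**Lemma 4 (Freezing a projection).** If $(D,f)$ is determined by a profile within Euclidean distance $\delta_1$ of the profile of $v$, then $\|Dv+f-\Pi_Cv\|\le2\delta_1$.

*Proof.* Let $\hat v$ have the approximate profile, with vector parts pointing in the same directions as those of $v$. Then $\|\hat v-v\|\le\delta_1$ and $\Pi_C\hat v=D\hat v+f$. Both $D$ and $\Pi_C$ are nonexpansive. ∎

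*Proof of Proposition 1.* Dividing $S$ and $\tau$ by the same constant does not change $u$, so assume $\|S\|\le1$. Put $G=S+\tau I$ and $Q=(I+G)^{-1}(I-G)$. Since $S$ is normal with imaginary spectrum,

$$\|Q\|^2\le\max_{|\varsigma|\le1}\frac{(1-\tau)^2+\varsigma^2}{(1+\tau)^2+\varsigma^2}\le1-\tau .$$

The reflection $2\Pi_C-I$ is nonexpansive, so $v\mapsto Q(2\Pi_Cv-v)$ is a contraction with factor $1-\tau/2$. By (3.1), the point $v^*=(I-G)u$ satisfies $\Pi_Cv^*=u$. Then $2\Pi_Cv^*-v^*=(I+G)u$, so $v^*$ is the fixed point. It has norm $O(1)$.

*The iteration.* Start from $v^0=0$. At step $t$, estimate the profile of $v^t$ to within $\delta_1=\tau\delta/20$, keeping the norm estimates nonnegative. Store the resulting pair $(D_t,f_t)$ classically, and define

$$v^{t+1}=Q\big((2D_t-I)v^t+2f_t\big). \tag{4.1}$$

Lemma 4 gives $\|v^{t+1}-v^*\|\le(1-\tau/2)\|v^t-v^*\|+4\delta_1$. Hence

$$\|v^t-v^*\|\le e^{-\tau t/2}\|v^*\|+8\delta_1/\tau .$$

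All iterates therefore have norm $O(1)$. For some $L=O(\tau^{-1}\log(1/\delta))$, the vector $D_Lv^L+f_L$ is within $\delta$ of $u$.

*Encoding an iterate.* Fix $t\ge1$. Consider the following homogeneous system in a scalar $\omega$ and vectors $z_1,\dots,z_{2t}$, with $z_0:=0$:

$$\begin{aligned}(I+G)z_{i+1}-(I-G)(2D_i-I)z_i-\tfrac{2\omega}{\sqrt t}(I-G)f_i&=0&&(0\le i<t),\\ z_{i+1}-z_i&=0&&(t\le i<2t).\end{aligned}$$

Write its matrix as $[\,a\mid W\,]$, where $a$ is the column of $\omega$. It has an encoding of cost $O(1)$, because the $D_i$ are known contractions and $(f_i/\sqrt t)_{i<t}$ is a known vector of norm $O(1)$.

We can factor $W=W_0(I-N)$. Here $W_0$ is block diagonal with blocks $I+G$ or $I$, so $\|W_0^{-1}\|\le1$. The matrix $N$ is block subdiagonal with blocks $Q(2D_i-I)$ or $I$, so $\|N\|\le1$ and $N^{2t}=0$. Hence $\|W^{-1}\|\le2t$.

By (4.1), the solution with $\omega=1$ is $z_i=v^{\min(i,t)}/\sqrt t$, which has norm $O(1)$. Lemma 8 encodes it at cost $\tilde O(t)$. Projecting the index $i$ onto the uniform superposition over $t<i\le2t$ gives an encoding of $v^t$. This circuit uses only $S$ and the stored numbers, and never calls the circuit of an earlier iterate.

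*Cost.* By (T3), one profile takes $\tilde O(d^{3/2}/\delta_1)$ uses of this encoding. There are $L+1$ profiles, and each use costs $\tilde O(L)$. This gives the stated total. The output $D_Lv^L+f_L$ is encoded by (T1). ∎

### 4.2 Quantum implementation of the cone sampler

**Lemma 5.** Let $z_j\in[-T,T]$ for $j\in[m]$. Suppose a circuit on input $j$ returns a possibly random estimate $\tilde z$ with $|\tilde z-z_j|\le1$. Then $K$ independent samples from an adequate distribution can be drawn with $\tilde O(\sqrt{mK}+K)$ calls to the circuit.

*Proof.* Given an integer $h$, grow a set $J$ by repeated searches. Each search amplifies, by (T5), the event that a uniform index lies outside $J$ and has estimate at least $h$. The index found is added to $J$, and we stop if $|J|=K$. Every collected index has $z_j\ge h-1$.

Fix $j^*$ with $z_{j^*}\ge h+1$. While $j^*\notin J$, write the probability of the event in the $i$-th search as $\mu_i/m$. That search has expected cost $O(\sqrt{m/\mu_i})$, and it returns $j^*$ with probability $1/\mu_i$. Consider the searches made until $j^*\in J$ or $|J|=K$. There are at most $K$ of them, and $\mathbb E\sum_i1/\mu_i\le1$. By Cauchy–Schwarz, their expected total cost is $O(\sqrt{mK})$.

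This bound holds from any initial $J$. Apply Markov's inequality, repeat logarithmically often, and take a union bound over $j^*$. After $\tilde O(\sqrt{mK})$ calls, either $|J|=K$ or $J$ contains every $j$ with $z_j\ge h+1$.

Suppose $m>K$. Bisection finds an $h$ for which $J$ fills up at threshold $h$ but not at $h+1$. Then $Z:=\sum_je^{z_j}\ge Ke^{h-1}$, and we hold a set $J$ of fewer than $K$ indices containing every $j$ with $z_j\ge h+2$. If $m\le K$, take $J=[m]$ instead.

Obtain an estimate $\hat z_j$ for each $j\in J$. Put $w_j=e^{\hat z_j+2}$ on $J$ and $w_j=e^{h+3}$ elsewhere. Then $w_j\ge e^{z_j+1}$ and $\sum_jw_j=O((1+m/K)Z)$.

Now draw $j$ with probability proportional to $w_j$, compute a fresh estimate $\tilde z$, and accept with probability $e^{\tilde z}/w_j$. The acceptance probability is $\Omega(1/(1+m/K))$, so each sample costs $O(\sqrt{1+m/K})$ calls by (T5). An accepted index has probability proportional to $\mathbb E[e^{\tilde z}\mid j]$. This is at least $e^{-2}>1/8$ times its Gibbs probability. ∎

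### 4.3 Proof of Theorem 2

Apply Lemma 1, and run Algorithm 1 with $\theta$ a small constant multiple of $1/\gamma$. In each round, apply Proposition 1 with $d=2K+4$ and $\delta=1/T$. This takes $\tilde O(\theta^{-7})$ queries. It produces solution circuits for the exact vectors $x^t,y^t$, with error $1/T$ and cost $\tilde O(1/\theta)$.

Concatenate the lists of the first $t$ rounds, and run their circuits controlled on a uniform superposition over rounds. The result is a solution circuit for $\frac1t\sum_{i\le t}x^i$ with error $1/T$. The branches share their oracle calls, so the cost remains $\tilde O(1/\theta)$.

The errors of these circuits shift each score $\beta g_j(\sum_{i\le t}x^i)$ by at most $\sqrt2\beta<1/2$. By (2.1) and (T3), we can therefore estimate the score to within 1, coherently in $j$, with $\tilde O(T)$ uses of the circuit. That is $\tilde O(\theta^{-2})$ queries. The scores lie in $[-T,T]$, and the same statements hold for $g'_k$. Lemma 5 thus implements step 1 with $\tilde O(\sqrt{r+m}\,\theta^{-3}+\theta^{-4})$ queries. Multiplying the costs of both steps by $T=\tilde O(1/\theta)$ gives the query bound.

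Theorem 1 applies to the exact vectors. The final circuits represent $x^\circ$ and $y^\circ$ with error $O(\theta)$, since $\mathrm{pen}(\bar x,\bar y)\le\theta$. The value is within $\theta$ of $y^{\circ\top}Ax^\circ$, which (T3) estimates to within $O(\theta)$ with $\tilde O(\theta^{-2})$ queries. Erasing the added cones gives the circuits for the SOCP.

All stored tables have size $\mathrm{poly}(\gamma,\log(rm))$ and can be hard-wired into the circuits. This gives the gate bound. ∎

## 5 The optimal value with linear dependence on the precision

**Theorem 3.** Given an SOCP as in Definition 1, a quantum algorithm estimates OPT to within $\epsilon$ with probability at least $2/3$, using $\mathrm{poly}(r+m)\,\tilde O(\gamma)$ queries and $\mathrm{poly}(r+m,\gamma,w)$ other gates.

Preparing a solution and then measuring its objective value would cost $\gamma\cdot\gamma$. We avoid this product by estimating values directly as eigenvalues. The classical search that drives the algorithm is the following lemma, proved in Appendix A.

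**Lemma 6 (Search with relative errors).** Let $d\ge2$, $M\ge2$ and $\alpha=1/(640d^4)$. Let $F$ be convex on a box $\mathcal B\subset\mathbb R^d$ of diameter at most $M$. Suppose an oracle, queried at $p\in\mathcal B$, either *accepts* or returns $\tilde F\in[1/M,M]$ with $|\tilde F-F(p)|\le\alpha\tilde F$. There is an algorithm making $\mathrm{poly}(d)\log^2M$ calls that causes the oracle to accept whenever $\{p\in\mathcal B:F(p)\le0\}$ contains a ball of radius $1/M$.

### 5.1 Quadratic forms by phase estimation

**Lemma 7.** Let $H$ be real symmetric with $\|H^{-1}\|\le1/\zeta$, and let $a$ be a real vector. Suppose both have encodings of cost $O(1)$. With $\tilde O(1/\zeta)$ queries, one can compute a number $N$ with

$$1\le N\le40\sqrt{1+\|H^{-1}a\|^2}$$

and an estimate of $a^\top H^{-1}a$ with additive error at most $\zeta N^2$.

*Proof.* For $N=1,2,4,\dots$, put $h=(1,-H^{-1}a/N)$. Apply Lemma 8 to $[\,a/N\mid H\,]$ and use (T3) to estimate $1/\|h\|$ to a small constant precision. This gives a test that passes if $\|h-e_0\|\le1/20$ and fails if $\|h-e_0\|>1/10$. The first $N$ that passes satisfies the stated bound and has $\|h-e_0\|\le1/10$.

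For a real number $s$, define

$$H_s=\begin{pmatrix}s&a^\top/N\\a/N&H\end{pmatrix},\qquad\Delta=s-\frac{a^\top H^{-1}a}{N^2}.$$

Then $H_sh=\Delta e_0$, and so

$$\|(H_s-\Delta I)h\|=|\Delta|\,\|e_0-h\|\le|\Delta|/10 .$$

Let $\Pi$ project onto the eigenvalues of $H_s$ at distance more than $|\Delta|/2$ from $\Delta$. The last display gives $\|\Pi h\|\le1/5$, hence $\|\Pi e_0\|\le3/10$. Phase estimation (T4) on $e_0$ therefore returns $\tilde\Delta$ with $|\tilde\Delta-\Delta|\le|\Delta|/2+\zeta/4$, with probability above $0.8$. Taking medians makes this reliable.

Replacing $s$ by $s-\tilde\Delta$ reduces $|\Delta|$ to at most $|\Delta|/2+\zeta/4$. At $s=0$ we have $|\Delta|=O(1)$. After $O(\log(1/\zeta))$ updates $|\Delta|\le\zeta$, and we output $sN^2$. ∎

### 5.2 Least squares over a product of balls

**Proposition 2.** Let $[\,b\mid B\,]$ have a block-encoding with normalization 1 and cost $O(1)$. Split the variable $w$ into blocks $w_1,\dots,w_d$, and put

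$$\psi=\min\{\|b+Bw\|:\ \|w_i\|\le1\text{ for all }i\}.$$

Then $\psi$ can be estimated to within $2\delta$ with $\mathrm{poly}(d)\,\tilde O(1/\delta)$ queries.

*Proof.* Note that $\psi\le1$. By bisection, it suffices to give a test for each $t\in[\delta,1]$ that accepts if $\psi\ge t+\delta$ and does not accept if $\psi\le t$. Define the concave function

$$\mathcal D(\nu,\mu)=\min_w\Big[\nu\big(\|b+Bw\|^2-t^2\big)+\sum_i\mu_i\big(\|w_i\|^2-1\big)\Big].$$

Put $\sigma=\delta/(4d+4)$. We apply Lemma 6, in dimension $d+1$, to $F=\delta/2-\mathcal D$ on $\mathcal B=[1,2/t]\times[\sigma,2]^d$.

*The oracle.* Let $\Gamma$ be the diagonal matrix equal to $\mu_i$ on block $i$, and set

$$H=\begin{pmatrix}-\nu^{-1}I&B\\B^\top&\Gamma\end{pmatrix},\qquad a=\begin{pmatrix}b\\0\end{pmatrix}.$$

Negating the first block row of $H$ gives a matrix whose symmetric part is at least $\sigma I$. So $\|H^{-1}\|\le1/\sigma$. Let $w$ be the minimizer defining $\mathcal D$, and put $z=\nu(b+Bw)$. Stationarity gives $B^\top z+\Gamma w=0$, so $(z,w)=-H^{-1}a$ and

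$$\mathcal D=-a^\top H^{-1}a-\nu t^2-\sum_i\mu_i .$$

Lemma 7 with $\zeta=\alpha\sigma/6400$ yields $N$ and an estimate $\tilde F$ with $|\tilde F-F|\le\zeta N^2$. The oracle accepts if $\tilde F<\sigma N^2/6400$, and otherwise returns $\tilde F$. A returned value satisfies $|\tilde F-F|\le\alpha\tilde F$ and $\sigma/6400\le\tilde F\le O(d)$, as Lemma 6 requires.

*The case $\psi\ge t+\delta$.* Put $\nu^*=1/\psi\in[1,1/t]$. Let $\mu^*$ be the Lagrange multipliers for minimizing $\nu^*\|b+Bw\|^2$ over the balls, with minimizer $w^*$. Then $\mu_i^*w_i^*=-\nu^*\big(B^\top(b+Bw^*)\big)_i$, and $\|w_i^*\|=1$ whenever $\mu_i^*>0$. Hence $\mu_i^*\le1$. Also

$$\mathcal D(\nu^*,\mu^*)=\psi-t^2/\psi\ge\delta .$$

Raising each coordinate by at most $2\sigma$ lowers $\mathcal D$ by at most $2\sigma(d+1)=\delta/2$. So $F\le0$ on the cube $(\nu^*,\mu^*)+[\sigma,2\sigma]^{d+1}\subset\mathcal B$. By Lemma 6, with $M=\mathrm{poly}(d)/\delta$, the oracle accepts.

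*The case $\psi\le t$.* Now $\mathcal D\le0$ on the whole positive orthant. Fix a point of $\mathcal B$ with its vectors $z,w$. At $w+\Delta$, the expression being minimized equals

$$\mathcal D+\nu\|B\Delta\|^2+\Delta^\top\Gamma\Delta\ \ge\ \mathcal D+\sigma\big(\|\nu B\Delta\|^2+\|\Delta\|^2\big),$$

because $\sigma\nu\le1$. Raise $\nu$ by $\sigma\nu^2$ and every $\mu_i$ by $\sigma$. Since $\nu t\le2$, this adds at least

$$\sigma\big(\|z+\nu B\Delta\|^2+\|w+\Delta\|^2-4-d\big)$$

to the expression. Minimize over $\Delta$, using $\|p\|^2+\|p+q\|^2\ge\|q\|^2/2$. We get

$$0\ge\mathcal D+\frac\sigma2\big(\|z\|^2+\|w\|^2\big)-\sigma(d+4).$$

It follows that $\sigma(1+\|z\|^2+\|w\|^2)\le-2\mathcal D+\frac32\delta\le3F$. Thus $F\ge\sigma N^2/4800$, which gives $\tilde F\ge\sigma N^2/6400$. The oracle never accepts.

Each oracle call costs $\tilde O(1/\zeta)=\mathrm{poly}(d)\,\tilde O(1/\delta)$ queries. ∎

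### 5.3 Proof of Theorem 3

By Lemma 1 and bisection over $t\in[-2,2]$, it suffices to give a test that accepts if $\mathrm{val}\le t$ and does not accept if $\mathrm{val}>t+\theta$.

Let $d=r+m$ and $\mathbf e=(e_0,\dots,e_0)$. For $u=(x,s)\in\mathcal L^r\times\mathcal L^m$, define the residual

$$\mathcal R(u)=\big(Ax+s-t\mathbf e,\ \mathrm{wt}(x)-1\big).$$

For $p\in[0,4]^d$, let $\psi(p)$ be the minimum of $\|\mathcal R(u)\|$ over all such $u$ whose scalar parts equal $p$. This function is convex, being a partial minimum of a convex function over a convex set.

Write the blocks as $u_i=p_i(1,w_i)$ with $\|w_i\|\le1$. This shows that $\psi$ is $\mathrm{poly}(d)$-Lipschitz. It also shows that $\psi(p)$ is an instance of Proposition 2, after division by a normalization of size $\mathrm{poly}(d)$.

Put $\theta'=\theta/11$, and apply Lemma 6 to $F=\psi-\theta'$. The oracle estimates $\psi(p)$ to within $\alpha\theta'$, using $\mathrm{poly}(d)\,\tilde O(1/\theta)$ queries. It accepts if the estimate is at most $2\theta'$, and otherwise returns the estimate minus $\theta'$.

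Suppose $\mathrm{val}\le t$, and let $x$ be optimal. Then $s=t\mathbf e-Ax$ lies in $\mathcal L^m$ and has scalar parts at most 4. So $\psi$ vanishes somewhere in the box, and $F\le0$ on a ball of radius $\theta/\mathrm{poly}(d)$ inside it. The oracle accepts.

Conversely, acceptance implies $\|\mathcal R(u)\|\le3\theta'$ for some $u=(x,s)$. Then $g_j(x)\le t+3\sqrt2\,\theta'$ for all $j$, and $|\mathrm{wt}(x)-1|\le3\theta'$. Normalizing $x$ changes each $g_j$ by at most $6\theta'$. Hence $\mathrm{val}\le t+\theta$. ∎

## 6 Lower bounds and BQP-completeness

In the *succinct SOCP problem*, the input consists of circuits for the three oracles, the numbers $R,\tilde R,\epsilon$, and a threshold $t$. The integers $r$, $m$ and $\lceil\gamma\rceil$ are given in unary. The task is to decide whether $\mathrm{OPT}\ge t+\epsilon$ or $\mathrm{OPT}\le t-\epsilon$, promised that one holds. The cone size $n$ may be exponential.

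**Theorem 4.**

(i) For $\gamma\ge12$, estimating OPT to within $\epsilon$ requires $\Omega(\sqrt{r+m}\,\gamma)$ quantum queries.

(ii) The succinct SOCP problem is PromiseBQP-complete. It remains hard when $r=m=1$ and $A$ has at most three nonzero entries per row and column, with classically computable positions and values.

(iii) For each fixed $k\ge2$, there are sparse SOCPs as in (ii), with $\gamma=O(\log n)$, that require $\tilde\Omega(n^{1-1/k})$ classical queries in the sample-and-query model. Theorem 3 solves them with $\tilde O(\log n)$ quantum queries.

In (iii), the classical algorithm may query entries and norms of $b$, $c$ and the rows and columns of $A$, and may sample from any of them with probability proportional to squared entries. The quantum algorithm needs only the row oracle of [FDM25], by Section 2.3.

*Proof.* (i) This is the standard argument for LPs in this access model (compare [vAG19]). Take cones of size one and $R=\tilde R=1$.

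In the program $\max\{c^\top x:\sum_kx_k\le1,\ x\ge0\}$, let $c$ be zero or have one entry equal to $3\epsilon$. In the program $\max\{x\ge0:x\le b_j\text{ for all }j\}$, let all $b_j$ equal $1/2$, or lower one of them by $3\epsilon$. In each case OPT changes by $3\epsilon$. If the oracles are rotations, they change by $O(\epsilon)$ on a single unknown index. The hybrid argument [BBBV97] gives the bounds $\Omega(\sqrt r/\epsilon)$ and $\Omega(\sqrt m/\epsilon)$.

(ii) Containment follows from Theorem 2. For hardness we use the clock construction of [HHL09]. Let $U_1,\dots,U_L$ be real orthogonal matrices with at most two nonzero entries per row and column. Put $\phi=e_0^\top U_L\cdots U_1e_0$, and let $U_t=I$ for $t>L$. With $\vec x=(w_0,\dots,w_{2L-1})$ and $x=(x_0,\vec x)\in\mathcal L$, consider

$$\text{maximize }\frac1{\sqrt L}\sum_{t=L}^{2L-1}e_0^\top w_t\quad\text{subject to}\quad x_0=1,\quad w_0=\frac{e_0}{\sqrt{2L}},\quad w_t-U_tw_{t-1}=0\quad(1\le t<2L).$$

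After division by 2, the equations form one normalized constraint cone. Their unique solution has $\|\vec x\|=1$, so it is feasible. Hence $R=1$ and $\mathrm{OPT}=\phi/\sqrt2$.

The matrix of the equations is invertible, and its inverse has norm $O(L)$. Solving the transposed system with right-hand side $c$ gives a dual solution of the same value and of weight $O(L)$. So constant $\epsilon$ corresponds to $\gamma=O(L)$. Estimating $\phi$ to a small constant error is PromiseBQP-hard for circuits of Hadamard, NOT and Toffoli gates [Shi03].

(iii) For $z_1,\dots,z_k\in\{\pm1\}^N$, the $k$-Forrelation is

$$\phi=e_0^\top\mathsf HZ_1\mathsf HZ_2\cdots\mathsf HZ_k\mathsf H\,e_0,$$

where $Z_i=\mathrm{diag}(z_i)$ and $\mathsf H$ is the normalized Hadamard matrix. Bansal and Sinha [BaS21, Corollary 1.4] prove that, for fixed $k$, distinguishing $\phi\ge2^{-5k}$ from $|\phi|\le2^{-5k-1}$ requires $\Omega((N/\log N)^{1-1/k})$ randomized queries.

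Factor each $\mathsf H$ into one-qubit gates and apply the construction above with $\epsilon=2^{-5k}/8$. Then $L=O(\log N)$, $n=\Theta(N\log N)$ and $\gamma=O(\log n)$. The vectors $b,c$ and the absolute values of the entries of $A$ do not depend on the $z_i$. Samples and norms therefore reveal nothing, and an entry query reveals at most one input bit. ∎

## A Quantum implementation toolset

### A.1 Standard primitives

We use the following results from [GSLW19] and [BHMT02].

- **(T1)** Products and linear combinations of $O(1)$ encoded matrices can be encoded, with additive cost. Known vectors and known diagonal matrices of norm $O(1)$ can be encoded without queries.
- **(T2)** If the nonzero singular values of an encoded matrix are at least $1/\kappa$, the projector onto its kernel can be encoded with $\tilde O(\kappa)$ calls. If an encoded vector $g$ has norm $\Omega(1)$, then $g/\|g\|^2$ can be encoded with $\tilde O(1)$ calls.
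- **(T3)** A real coordinate of an encoded vector, or the norm of a set of its coordinates, can be estimated to within $\delta$ with $\tilde O(1/\delta)$ calls.
- **(T4)** Given an encoded symmetric matrix and a state, $\tilde O(1/\delta)$ calls return, with probability at least $0.9$, a number within $\delta$ of an eigenvalue drawn from the spectral measure of the state.
- **(T5)** If a circuit succeeds with unknown probability $p>0$, its output conditioned on success can be sampled with $O(1/\sqrt p)$ calls in expectation.

The approximation errors in (T2), the failure probabilities in (T3), and all rounding errors can be made inverse-polynomially small at polylogarithmic overhead. These primitives are nested only to constant depth, so errors propagate polynomially [GSLW19, Lemma 22]. We choose them small enough that the total failure probability is below $0.1$, and otherwise treat the primitives as exact.

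The next lemma is a variant of the kernel method of [Dal24] that retains the norm of the solution.

**Lemma 8.** Let $[\,a\mid W\,]$ have an encoding of cost $O(1)$, with $W$ square and $\|W^{-1}\|\le\kappa$. Put $h=(1,-W^{-1}a)$. Then $h/\|h\|^2$ has an encoding of cost $\tilde O(\kappa)$. If $\|h\|=O(1)$, so does $h$.

*Proof.* We have $aa^\top+WW^\top\succeq\kappa^{-2}I$. So the kernel of $[\,a\mid W\,]$ is spanned by $h$, and all other singular values are at least $1/\kappa$. Applying the kernel projector of (T2) to $e_0$ gives $g=h/\|h\|^2$. If $\|h\|=O(1)$, then $\|g\|=\Omega(1)$ and $g/\|g\|^2=h$. ∎

### A.2 Proof of Lemma 6

We maintain an ellipsoid containing $\mathcal K=\{p\in\mathcal B:F(p)\le0\}$, and use coordinates in which it is the unit ball. Put $\rho=1/(4d)$ and $s=\rho^3/d=10\alpha$.

Unless the oracle accepts, we will find a unit vector $v$ such that $\langle v,x\rangle\le2\rho$ for all $x\in\mathcal K$. Such a shallow cut reduces the volume of the ellipsoid by a factor $e^{-\Omega(1/d)}$ [GLS88, Section 3.3]. If $\mathcal K$ contains a ball of radius $1/M$, acceptance must then occur within $O(d^2\log M)$ cuts.

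If the ball of radius $\rho$ about the origin is not contained in $\mathcal B$, a facet of $\mathcal B$ supplies the cut. Otherwise we run a local search from $y=0$.

At the current point $y$, let $v=y/\|y\|$, choosing $v$ arbitrarily if $y=0$. Let $v_1,\dots,v_{d-1}$ be an orthonormal basis of $v^\perp$. Query the neighbors $y-sv\pm\sqrt{s\rho}\,v_i$. They remain in the ball of radius $\rho$, since $(\rho-s)^2+s\rho\le\rho^2$. Move to a neighbor if its returned value is at least $1+\alpha$ times the value $\tilde F$ recorded at $y$. There are at most $O(\alpha^{-1}\log M)$ moves.

When the search stops, $F\le(1+\alpha)^2\tilde F$ at every neighbor. By convexity, the same bound holds on the disc orthogonal to $v$ with center $y-sv$ and radius $\sqrt{s\rho/d}=s/\rho$.

Suppose some $x\in\mathcal K$ has $\langle v,x\rangle>2\rho$. Then $\ell=\langle v,x-y\rangle$ lies in $(\rho,1]$, and the point $z=y-(s/\ell)(x-y)$ lies in the disc. Since $y=(\ell z+sx)/(\ell+s)$ and $F(x)\le0$,

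$$F(y)\le\frac{(1+\alpha)^2}{1+s}\tilde F<(1-\alpha)\tilde F .$$

This contradicts the accuracy of the oracle at $y$. So $v$ gives the required cut. ∎
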